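# Projection-free accelerated method for semidefinite optimization in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a randomized projection-free method for minimizing a smooth convex function of linear measurements over the cone of positive semidefinite matrices. Let $L$ be the Lipschitz constant of the gradient and $d_0$ the Frobenius norm of a solution. The method finds an $\varepsilon$-approximate solution, in factored form, with $\mathcal O(\sqrt{Ld_0^2/\varepsilon})$ gradient evaluations and $\mathcal O(\rho Ld_0^2/\varepsilon)$ rank-one updates. Here $\rho$ is an explicit parameter of the measurements, which is bounded, for instance, for sparsity patterns of bounded degree. For fixed $\rho$ and fixed relative accuracy, the running time is nearly linear in the number of nonzero entries of the data, whatever the trace and the rank of the solution. The main tool is a factored approximation of the projection onto the cone, which can be applied to a vector in nearly linear time for every sparse symmetric matrix. We obtain a corresponding result for linear semidefinite programs. Finally, we show that the number of rank-one updates is optimal, and that no method based only on matrix-vector products can attain this running time.

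## 1 Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$, let $\mathcal AX=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)$ and consider the problem

$$f^*:=\min_{X\succeq0}\ \{f(X):=\varphi(\mathcal AX)+\langle C,X\rangle\},\tag{1}$$

where $\varphi:\mathbb R^m\to\mathbb R$ is convex and has a $1$-Lipschitz gradient. The basic example is the semidefinite least squares problem

$$\min_{X\succeq0}\ \tfrac12\|\mathcal AX-b\|^2.\tag{2}$$

Let $L=\|\mathcal A\|^2$ and let $d_0$ be the smallest Frobenius norm of a solution. The accelerated projected gradient method, started at the origin, finds an $\varepsilon$-solution of (1) in $\mathcal O(\sqrt{Ld_0^2/\varepsilon})$ iterations [22]. This count does not depend on $n$. However, each iteration computes the positive part $W_+$ of a symmetric matrix $W$, which takes a full eigenvalue decomposition or dense matrix multiplications even when the data are sparse.

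Gonçalves, Melo and Monteiro [13] set out to keep this guarantee while removing the projections. They extended the conditional gradient sliding method of Lan and Zhou [17] to unbounded sets by intersecting the feasible set with Euclidean balls. Their scheme uses $\mathcal O(\sqrt{Ld_0^2/\varepsilon})$ gradients and, apart from an initialization, $\mathcal O(Ld_0^2/\varepsilon)$ linear optimization (LO) calls. Their test problem is (2), where the aim is to pay for one eigenvector per call. There is an obstacle to this aim. If $W_+\neq0$, the maximizer of $\langle W,X\rangle$ over $\{X\succeq0,\ \|X\|_F\le R\}$ is $RW_+/\|W_+\|_F$, so the exact oracle amounts to a projection. See [25] for a related observation and [10] for other ways of truncating the feasible set.

The oracle does become an eigenvector computation if the cone is truncated by a bound on the trace. The complexity of such conditional gradient (CondG) methods [11, 14] is then governed by the squared trace of a solution, which can be as large as $nd_0^2$. This loss is real. For $A_i=e_ie_i^T$ and $b_i=n^{-1/2}$ we have $L=d_0=1$, the oracle may always return a coordinate vector, and the error is then at least $1/4$ for $n/2$ iterations. Methods based on sketches of the matrix exponential [2, 6] also depend polynomially on a trace bound. Nearly linear running times without this loss are known for special classes, such as positive semidefinite packing programs [24] and programs with diagonal constraints [18].

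Our goal is to obtain the Euclidean guarantee of [13] with rank-one updates, each computed in nearly linear time. Let $N$ be the size of the data in sparse format, and let

$$\rho=1+\frac2L\Big\|\sum_{i=1}^mA_i^2\Big\|_{\rm op},\qquad \kappa=\frac{Ld_0^2}{\varepsilon}\ge1 .$$

We prove the following results.

* Problem (1) can be solved to expected accuracy $\varepsilon$ with $\mathcal O(\sqrt\kappa)$ gradients, $\mathcal O(\rho\kappa)$ rank-one updates and
$$\widetilde{\mathcal O}\Big(\rho N\kappa\Big(\sqrt\kappa+\frac{\|\nabla f(X^*)\|_F\,d_0}{\varepsilon}\Big)\Big)$$
expected arithmetic operations, where $X^*$ is a solution (Theorem 4.3 and Corollary 4.4). For (2) with $f^*=0$, the case tested in [13], the cost is $\widetilde{\mathcal O}(\rho N\kappa^{3/2})$.
* A linear semidefinite program can be solved to relative accuracy $\delta$, measured in Euclidean norms, in $\widetilde{\mathcal O}(\rho N/\delta^3)$ operations (Theorem 5.1).
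* The rank $\mathcal O(\rho\kappa)$ is optimal for $\rho\ge3$ (Proposition 6.1). Moreover, any randomized method that accesses the data through matrix-vector products needs $\Omega(n^{1/6})$ of them, even when $\rho$ and $\kappa$ are absolute constants (Theorem 6.2).

The parameter $\rho$ is bounded if the joint sparsity pattern of the $A_i$ has bounded degree, or if each $A_i$ has stable rank $\Omega(m)$. No sign condition is imposed on the $A_i$, and $C$ does not affect $\rho$. To our knowledge, no earlier method attains the Euclidean guarantee in nearly linear time for general data with bounded $\rho$. Trace-based bounds can still be better when the solution has low rank. Our results are stated in exact arithmetic, we report no experiments, and we do not claim that the exponents of $\kappa$ and $\delta$ in the running times are optimal.

The method replaces the eigenvector of a CondG step by a Gaussian vector whose covariance approximates the positive part of a multiple of the negative gradient. Gaussian vectors are used for rank reduction in [26], and with exponential covariances in [2, 6]. The outer loop is the sliding scheme of [16, 17]. Matrix functions have been applied through stochastic linear system solvers in [12, 15, 20], with costs that depend on a spectral gap, the dimension or the densest row.

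The new ingredient is the covariance. The classical smoothing $\frac12(W+(W^2+\mu^2I)^{1/2})$ of $W_+$ (see [7]) has a scalar parameter. We replace it by a diagonal matrix, which need not commute with $W$, and modify the formula so that it has an explicit factor. Columns that are expensive to read receive more smoothing. This makes the associated linear systems solvable in nearly linear time for every sparsity pattern.

The paper is organized as follows. Section 2 collects notation and background. Section 3 constructs the approximate projection and the sampling procedure. Section 4 states and analyzes the method, and Section 5 applies it to linear semidefinite programs. Section 6 gives the lower bounds. Two proofs are placed in the appendix.

## 2 Notation and background materials

We write $\|\cdot\|$ for the Euclidean norm of vectors, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The size of the data is

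$$N:=n+m+\operatorname{nnz}(C)+\sum_{i=1}^m\operatorname{nnz}(A_i),$$

where $\operatorname{nnz}$ counts nonzero entries. Both $\mathcal A(\xi\xi^T)$ and the sparse matrix $\mathcal A^*y=\sum_iy_iA_i$ can be formed in $\mathcal O(N)$ operations. Arithmetic operations, elementary functions, and uniform or Gaussian random numbers have unit cost. The notation $\widetilde{\mathcal O}(x)$ stands for $\mathcal O(x\log^c(2+x))$ with an absolute constant $c$.

We assume that (1) has a solution. We let $X^*$ be one of smallest norm and set

$$d_0:=\|X^*\|_F,\qquad G_*:=\|\nabla f(X^*)\|_F .$$

We also assume that we know numbers $L,\sigma>0$ with

$$\|\mathcal AX\|^2\le L\|X\|_F^2\ \text{ for all symmetric }X,\qquad \Big\|\sum_iA_i^2\Big\|_{\rm op}\le\sigma^2,\tag{3}$$

and we set $\rho:=1+2\sigma^2/L$. The best such numbers can be estimated within a constant factor by the power method. Note that $G_*\le\|\nabla f(0)\|_F+Ld_0$.

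The assumption on $\varphi$ gives [22, Theorem 2.1.5]

$$\tfrac12\|\nabla\varphi(x)-\nabla\varphi(w)\|^2\le\varphi(x)-\varphi(w)-\langle\nabla\varphi(w),x-w\rangle\le\tfrac12\|x-w\|^2.\tag{4}$$

We use two standard facts about the semidefinite order [4]. If $0\preceq P\preceq P'$ and $0\preceq Q\preceq Q'$, then $P^{1/2}\preceq P'^{1/2}$ and $0\le\langle P,Q\rangle\le\langle P',Q'\rangle$.

### 2.1 Gaussian rank-one matrices

The first lemma explains the role of $\rho$ and bounds it.

**Lemma 2.1.** *The following statements hold.*

*a) If $\xi$ is a centered Gaussian vector with covariance $P$, then $\mathbb E\|\mathcal A(\xi\xi^T)\|^2\le\rho L\|P\|_F^2$.*

*b) Suppose that all $A_i$ are nonzero, and let $r_i=\|A_i\|_F^2/\|A_i\|_{\rm op}^2\ge1$ be their stable ranks. Let $\Delta$ be the largest number of positions in one row at which some $A_i$ is nonzero. Then*

$$\Big\|\sum_iA_i^2\Big\|_{\rm op}\le L\min\Big\{\Delta,\ \sum_i\frac1{r_i}\Big\}.$$

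*Proof.* a) We have $\mathbb E(\xi^TA_i\xi)^2=\langle A_i,P\rangle^2+2\operatorname{tr}(A_iPA_iP)$ and $\operatorname{tr}(A_iPA_iP)\le\|A_iP\|_F^2=\operatorname{tr}(PA_i^2P)$. Sum over $i$ and use (3).

b) Taking $X=A_i$ in (3) gives $\|A_i\|_F^2\le L$. Hence $\|A_i\|_{\rm op}^2\le L/r_i$, which proves the second bound. For the first, let $v$ be a unit vector, and let $v^j$ be obtained from $v$ by zeroing the entries outside the joint pattern of row $j$. Then $(A_iv)_j=\langle A_i,E_j\rangle$, where $E_j$ is the symmetric part of $e_j(v^j)^T$. Each index occurs in at most $\Delta$ rows, so

$$\sum_i\|A_iv\|^2=\sum_j\|\mathcal AE_j\|^2\le L\sum_j\|v^j\|^2\le L\Delta.\qquad\square$$

### 2.2 Fractional powers

Fractional powers of a matrix reduce to a few linear systems by a standard quadrature.

**Lemma 2.2.** *Let $a\in\{1/4,3/4\}$, $\lambda_0>0$, $\chi\ge1$ and $\theta\in(0,1)$. There are $\mathcal O(\log^2(2\chi/\theta))$ explicit pairs of positive numbers $(c_j,t_j)$ such that*

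$$\Big|\sum_j\frac{c_j}{\lambda+t_j}-\lambda^{-a}\Big|\le\theta\lambda^{-a}\qquad\forall\lambda\in[\lambda_0,\chi\lambda_0].$$

*Proof.* By scaling, assume $\lambda_0=1$. We have $\lambda^{-a}=\pi^{-1}\sin(\pi a)\int_{\mathbb R}\psi$, where $\psi(s)=e^{(1-a)s}/(e^s+\lambda)$. In the strip $|\operatorname{Im}s|\le\pi/2$, the function $\psi$ is analytic and $|\psi(s)|\le\sqrt2\,\psi(\operatorname{Re}s)$. By [27, Theorem 5.1], the infinite trapezoidal rule with step $h$ therefore has relative error at most $2\sqrt2/(e^{\pi^2/h}-1)$. This is at most $\theta/2$ for $h=1/\log(8/\theta)$. Since $\psi(s)\le e^{-|s|/4}$ on $\mathbb R$, keeping only the nodes with $|s|=\mathcal O(\log(2\chi/\theta))$ adds an error of at most $\theta/(2\chi)\le\theta\lambda^{-a}/2$. □

## 3 Approximate projection and a sampling procedure

This section constructs the procedure that replaces the LO oracle. We begin with a factored matrix that satisfies the inexact projection criterion of [13, 17] over the whole cone.

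**Proposition 3.1.** *Let $W$ be symmetric and $D\succ0$, and define*

$$M:=W^2+D^2,\qquad F:=\tfrac12\big(M^{1/4}+WM^{-1/4}\big),\qquad P:=FF^T.\tag{5}$$

*Then $P\preceq M^{1/2}$ and*

$$\langle W-P,U-P\rangle\le\tfrac14\|D\|_F^2\qquad\forall U\succeq0.\tag{6}$$

*In particular, $\|P-W_+\|_F\le\|D\|_F/2$.*

*Proof.* Let $S=M^{1/2}$ and $Q=P-W$. Expanding $FF^T$ gives

$$P=\tfrac14(S+2W+WS^{-1}W),\qquad Q=\tfrac14(S-W)S^{-1}(S-W)\succeq0 .$$

Since $M\succeq W^2$, we have $S\succeq(W^2)^{1/2}\succeq\pm W$. Hence $Y=S^{-1/2}WS^{-1/2}$ satisfies $Y^2\preceq I$, and $WS^{-1}W=S^{1/2}Y^2S^{1/2}\preceq S$. It follows that

$$0\preceq P\preceq\tfrac12(S+W)\preceq S,\qquad 0\preceq Q\preceq\tfrac12(S-W).$$

Therefore, for every $U\succeq0$,

$$\langle W-P,U-P\rangle=\langle Q,P\rangle-\langle Q,U\rangle\le\tfrac14\langle S-W,S+W\rangle=\tfrac14\operatorname{tr}(S^2-W^2)=\tfrac14\|D\|_F^2 .$$

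For the last claim, add (6) with $U=W_+$ to the projection inequality $\langle W-W_+,P-W_+\rangle\le0$. □

The error in (6) depends only on $\|D\|_F$, so we may distribute $D$ according to the cost of the columns of $W$. Given $R>0$, define

$$\nu_j:=1+\operatorname{nnz}(We_j),\qquad\nu:=\sum_j\nu_j,\qquad D:=R\operatorname{diag}\Big(\sqrt{\nu_j/\nu}\Big),\qquad\omega:=1+\frac{\|W\|_F}R.\tag{7}$$

Then $\nu=n+\operatorname{nnz}(W)$ and $\|D\|_F=R$. The spectrum of $M$ lies in $[\lambda_0,\chi\lambda_0]$, where $\lambda_0:=R^2/\nu$ and $\chi:=\nu\omega^2$. Although $\chi$ grows with the dimension, it enters the next bound only through a logarithm. The proof is in Appendix A.

**Lemma 3.2.** *Let $M$ be given by (5) and (7). For any $t\ge0$, $g\in\mathbb R^n$ and $\theta\in(0,1)$, a randomized algorithm returns a vector $x$ that always satisfies $\|(M+tI)x-g\|\le\theta\|g\|$. Its expected cost is $\mathcal O(\nu\omega\log(2\chi/\theta))$.*

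**Theorem 3.3.** *Let $F$ be given by (5) and (7). For any $g\in\mathbb R^n$ and $\theta\in(0,1)$, a vector $\xi$ with*

$$\|\xi-Fg\|\le\theta\sqrt{\omega R}\,\|g\|\tag{8}$$

*can be computed at an expected cost of $\mathcal O(\nu\omega\log^3(2\chi/\theta))$. The same holds with $F^T$ in place of $F$.*

*Proof.* Let $\theta'=\theta/(3\chi)$. For $a\in\{1/4,3/4\}$, take the pairs $(c_j,t_j)$ of Lemma 2.2 with tolerance $\theta'$. Solve each system $(M+t_jI)x=g$ with tolerance $\theta'$ by Lemma 3.2, and let $x_a$ be the sum of the computed solutions with weights $c_j$. Since the weights are positive,

$$\|x_a-M^{-a}g\|\le\theta'\|g\|\Big(\lambda_0^{-a}+\sum_j\frac{c_j}{\lambda_0+t_j}\Big)\le3\theta'\lambda_0^{-a}\|g\|.$$

Set $\xi=\frac12(Mx_{3/4}+Wx_{1/4})$. Using $\|M\|_{\rm op}\le(\omega R)^2$ and $\|W\|_{\rm op}\le\omega R$, we obtain

$$\|\xi-Fg\|\le\tfrac32\theta'(\chi^{3/4}+\chi^{1/4})\sqrt{\omega R}\,\|g\|,$$

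which implies (8). The cost follows from Lemmas 2.2 and 3.2. For $F^T$, apply $M^{-1/4}$ to $Wg$; the estimates are unchanged. □

Taking $R=2\delta\|W\|_F$ with $\delta\in(0,1)$ gives a statement of independent interest. For every nonzero symmetric $W$ there is a matrix $P\succeq0$ with $\|P-W_+\|_F\le\delta\|W\|_F$ that can be applied to a vector, to high precision, in $\widetilde{\mathcal O}((n+\operatorname{nnz}W)/\delta)$ expected operations. No assumption on the rank, spectrum or sparsity pattern of $W$ is needed.

**Procedure Sample$(W,R)$**

**Step 1** Define $D$ and $\omega$ by (7), and draw a standard Gaussian vector $g\in\mathbb R^n$.

**Step 2** Output a vector $\xi$ satisfying (8) with $\theta=1/(48n\omega^2)$.

**end**

The method will use only the following two properties of this procedure.

**Proposition 3.4.** *The output $\xi$ of Sample$(W,R)$ satisfies*

$$\mathbb E\Big[\langle W,U-\xi\xi^T\rangle+\frac{\|\mathcal A(\xi\xi^T)\|^2}{4\rho L}\Big]\le\frac{\|U\|_F^2+R^2}2\qquad\forall U\succeq0.\tag{9}$$

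*If $n+\operatorname{nnz}(W)\le N$, its expected cost is $\mathcal O(N\omega\log^3(2N\omega))$.*

*Proof.* The cost follows from Theorem 3.3. Let $\zeta=Fg$, which is Gaussian with covariance $P$, and let $E=\xi\xi^T-\zeta\zeta^T$. Since $P\preceq M^{1/2}$, we have $\|\zeta\|\le\sqrt{\omega R}\|g\|$. Thus (8) gives

$$\|E\|_F\le\|\xi-\zeta\|(\|\xi\|+\|\zeta\|)\le3\theta\omega R\|g\|^2.$$

As $\mathbb E\|g\|^4\le4n^2$, it follows that $(\mathbb E\|E\|_F^2)^{1/2}\le R/(8\omega)$. Using $\|W\|_F\le\omega R$ and then (6), we get

$$\mathbb E\langle W,U-\xi\xi^T\rangle\le\langle W,U-P\rangle+\frac{R^2}8\le\langle P,U-P\rangle+\frac{3R^2}8\le\frac{\|U\|_F^2-\|P\|_F^2}2+\frac{3R^2}8.$$

On the other hand, Lemma 2.1(a) and (3) give

$$\frac{\mathbb E\|\mathcal A(\xi\xi^T)\|^2}{4\rho L}\le\frac{2\rho L\|P\|_F^2+2L\,\mathbb E\|E\|_F^2}{4\rho L}\le\frac{\|P\|_F^2}2+\frac{R^2}{128}.$$

Adding the last two estimates proves (9). □

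The matrix $\xi\xi^T$ may be very far from $P$ in the Frobenius norm. Only its image under $\mathcal A$ has to be controlled, and this is why no trace appears in (9).

## 4 Randomized projection-free accelerated method

We first describe the inner procedure and then the accelerated method. In this section,

$$\tau_t:=\frac{t(t+1)}2\quad(t\ge0),\qquad\alpha_t:=\frac t{\tau_t}=\frac2{t+1}\quad(t\ge1).$$

The inner procedure performs $s$ steps on the subproblem $\min_{Z\succeq0}\{\langle G,Z\rangle+\frac12\|\mathcal AZ-z\|^2\}$.

**Randomized conditional gradient procedure RCG$(G,z,s,R)$**

**Step 0** Set $x_0=0\in\mathbb R^m$ and $t=1$.

**Step 1** Compute

$$W_t=-\frac t{24\rho L}\big(G+\mathcal A^*(x_{t-1}-z)\big),\qquad\xi_t=\text{Sample}(W_t,R).\tag{10}$$

**Step 2** Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_t\mathcal A(\xi_t\xi_t^T)$. If $t<s$, increase $t$ by one and return to Step 1.

**Step 3** Output $Z=\tau_s^{-1}\sum_{t=1}^st\,\xi_t\xi_t^T$ and $z^+=\tau_s^{-1}\sum_{t=1}^st\,x_{t-1}$.

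**end**

Each sample satisfies $\|\xi\|^2\le4\omega R\|g\|^2$. By induction, all random quantities in this section have finite moments of every order.

**Lemma 4.1.** *Let $U\succeq0$, $u=\mathcal AU$ and $V:=\tau_s^{-1}\sum_{t=1}^st\|x_{t-1}-u\|^2$. Then $\|z^+-u\|^2\le V$ and*

$$\mathbb E\big[2\langle G,Z-U\rangle+\|\mathcal AZ-z\|^2+V\big]\le\|z-u\|^2+\frac{48\rho L}s\big(\|U\|_F^2+R^2\big).$$

*Proof.* The first claim follows from convexity. Let $v_t=\mathcal A(\xi_t\xi_t^T)$, so that $x_t=\tau_t^{-1}\sum_{i\le t}iv_i$ and $x_s=\mathcal AZ$. Apply (9) to $W_t$ conditionally on the past, multiply by $24\rho L$ and sum over $t$. This yields

$$\mathbb E\Big[\tau_s\langle G,Z-U\rangle-\tau_s\langle z,x_s-u\rangle+\sum_{t=1}^s\big(t\langle x_{t-1},v_t-u\rangle+6\|v_t\|^2\big)\Big]\le12s\rho L\big(\|U\|_F^2+R^2\big).\tag{11}$$

Expanding $x_t=x_{t-1}+\alpha_t(v_t-x_{t-1})$ gives

$$t\langle x_{t-1},v_t-u\rangle=\frac{\tau_t}2\|x_t\|^2-\frac{\tau_{t-1}}2\|x_{t-1}\|^2+\frac t2\big(\|x_{t-1}-u\|^2-\|u\|^2\big)-\frac t{t+1}\|v_t-x_{t-1}\|^2 .$$

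By convexity and the identity $\sum_{t\ge i}1/\tau_t=2/i$, we have $\sum_{t\le s}\|x_t\|^2\le2\sum_{t\le s}\|v_t\|^2$. Hence $\sum_t\|v_t-x_{t-1}\|^2\le6\sum_t\|v_t\|^2$, and the sum in (11) is at least $\frac{\tau_s}2(\|x_s\|^2-\|u\|^2+V)$. Finally,

$$\|x_s\|^2-\|u\|^2-2\langle z,x_s-u\rangle=\|x_s-z\|^2-\|u-z\|^2 .$$

The lemma follows on dividing (11) by $\tau_s/2$. □

**Randomized projection-free accelerated (RPFA) method**

**Step 0** Given $\varepsilon>0$ and $R\ge\sqrt{\varepsilon/L}$, set $K=\lceil R\sqrt{6L/\varepsilon}\,\rceil$, $s=\lceil48\rho K\rceil$, $Y_0=0$, $z_0=0$ and $k=1$.

**Step 1** Compute

$$w_k=(1-\alpha_k)\mathcal AY_{k-1}+\alpha_kz_{k-1},\qquad\Gamma_k=\mathcal A^*\nabla\varphi(w_k)+C.$$

**Step 2** Let $(Z_k,z_k)$ be the output of RCG$(k\Gamma_k/2,\,z_{k-1},\,s,\,R)$, and set $Y_k=(1-\alpha_k)Y_{k-1}+\alpha_kZ_k$.

**Step 3** If $k=K$, output $Y_K$. Otherwise increase $k$ by one and return to Step 1.

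**end**

Three comments on the method are in order. First, $Y_k$ and $Z_k$ are stored as weighted lists of sampled vectors, together with their images under $\mathcal A$. Second, every matrix passed to the sampling procedure is a linear combination of $C,A_1,\dots,A_m$, so the cost bound of Proposition 3.4 applies. Third, the feasible set is never truncated. Besides fixing $K$, the number $R$ only sets the amount of smoothing.

The next inequality controls both the error and the size of the matrices in (10).

**Proposition 4.2.** *Let $U\succeq0$ and $u=\mathcal AU$. Let $V_0=\|u\|^2$, and let $V_k$ be the quantity $V$ of Lemma 4.1 in the $k$-th call of RCG. Then, for $0\le k\le K$,*

$$\mathbb E\Big[\tau_k\big(f(Y_k)-f(U)\big)+V_k+\frac12\sum_{i=1}^ki\|\nabla\varphi(w_i)-\nabla\varphi(u)\|^2\Big]\le L\big(2\|U\|_F^2+R^2\big).\tag{12}$$

*Proof.* Let $l_k(X)=\varphi(w_k)+\langle\nabla\varphi(w_k),\mathcal AX-w_k\rangle+\langle C,X\rangle$, an affine function with gradient $\Gamma_k$. We have $\mathcal AY_k-w_k=\alpha_k(\mathcal AZ_k-z_{k-1})$ and $\tau_k\alpha_k^2\le2$. Hence the upper bound in (4) gives

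$$\tau_kf(Y_k)\le\tau_{k-1}l_k(Y_{k-1})+k\,l_k(U)+k\langle\Gamma_k,Z_k-U\rangle+\|\mathcal AZ_k-z_{k-1}\|^2 .$$

The lower bound in (4) gives $l_k(Y_{k-1})\le f(Y_{k-1})$ and $l_k(U)\le f(U)-\frac12\|\nabla\varphi(w_k)-\nabla\varphi(u)\|^2$. Moreover, Lemma 4.1, the inequality $\|z_{k-1}-u\|^2\le V_{k-1}$ and the choice of $s$ give

$$\mathbb E\big[k\langle\Gamma_k,Z_k-U\rangle+\|\mathcal AZ_k-z_{k-1}\|^2+V_k\big]\le\mathbb EV_{k-1}+\frac LK\big(\|U\|_F^2+R^2\big).$$

Thus the left-hand side of (12) increases by at most $L(\|U\|_F^2+R^2)/K$ per iteration. For $k=0$ it equals $\|u\|^2\le L\|U\|_F^2$. □

We can now state the main result.

**Theorem 4.3.** *Let $d=\max\{R,d_0\}$. The RPFA method has the following properties.*

*a) For every $U\succeq0$ with $\|U\|_F\le R$, we have $\mathbb Ef(Y_K)\le f(U)+\varepsilon$. In particular, $\mathbb Ef(Y_K)-f^*\le\varepsilon$ if $R\ge d_0$.*

*b) It evaluates $\mathcal O(\sqrt{LR^2/\varepsilon})$ gradients of $\varphi$, and returns $Y_K$ as an explicit sum of $\mathcal O(\rho LR^2/\varepsilon)$ positive semidefinite matrices of rank at most one.*

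*c) Apart from the gradient evaluations, its expected number of operations is*

$$\widetilde{\mathcal O}\bigg(\rho N\,\frac{LR^2}\varepsilon\Big(\sqrt{\frac{Ld^2}\varepsilon}+\frac{G_*d}\varepsilon\Big)\bigg).$$

*Proof.* By (12) and $\tau_K\ge K^2/2$, we have $\mathbb Ef(Y_K)-f(U)\le6LR^2/K^2\le\varepsilon$, which is (a). The method uses $K$ gradients and $Ks=\mathcal O(\rho K^2)$ samples, which gives (b).

To prove (c), take $U=X^*$ in (12) and let $\beta_k=\|\nabla\varphi(w_k)-\nabla\varphi(u)\|$. All terms on the left of (12) are then nonnegative, so

$$\mathbb EV_k\le3Ld^2\quad(0\le k\le K),\qquad\sum_{k=1}^Kk\,\mathbb E\beta_k^2\le6Ld^2.\tag{13}$$

Write $W_{k,t}$ and $x_{k,t}$ for the quantities in the $k$-th call of RCG. Since $\|\Gamma_k\|_F\le G_*+\sqrt L\beta_k$, formula (10) gives

$$\|W_{k,t}\|_F\le\frac t{24\rho L}\Big(KG_*+\sqrt L\big(k\beta_k+\|x_{k,t-1}-u\|+\|z_{k-1}-u\|\big)\Big).$$

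We square this inequality and average over $k$ and $t$, using (13) together with

$$\frac1K\sum_kk^2\beta_k^2\le\sum_kk\beta_k^2,\qquad\frac1s\sum_tt^2\|x_{k,t-1}-u\|^2\le s^2V_k,\qquad\|z_{k-1}-u\|^2\le V_{k-1}.$$

Since $s/\rho=\mathcal O(K)$, the result is

$$\frac1{Ks}\sum_{k,t}\mathbb E\|W_{k,t}\|_F^2=\mathcal O\Big(\frac{K^4G_*^2}{L^2}+K^2d^2\Big).$$

Let $\omega=1+\|W_{k,t}\|_F/R$ for an independent, uniformly random pair $(k,t)$. As $K=\mathcal O(R\sqrt{L/\varepsilon})$, we obtain

$$\bar\omega:=(\mathbb E\omega^2)^{1/2}=\mathcal O\Big(\sqrt{\frac{Ld^2}\varepsilon}+\frac{G_*d}\varepsilon\Big).$$

By Proposition 3.4, the total expected cost is $\mathcal O(KsN\,\mathbb E[\omega\log^3(2N\omega)])$. The Cauchy–Schwarz inequality and the concavity of $x\mapsto\log^6(e^5+x)$ on $\mathbb R_+$ bound the last expectation by $\mathcal O(\bar\omega\log^3(2N\bar\omega))$. □

As in [13], the distance to the solution set need not be known.

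**Corollary 4.4.** *Assume that $\kappa:=Ld_0^2/\varepsilon\ge1$. Run the RPFA method with $R=2^j\sqrt{\varepsilon/L}$ for $j=0,1,\dots$, and keep the output $\widehat X$ with the smallest objective value. Then $\mathbb Ef(\widehat X)-f^*\le\varepsilon$ after $\mathcal O(\sqrt\kappa)$ gradient evaluations, $\mathcal O(\rho\kappa)$ rank-one updates and*

$$\widetilde{\mathcal O}\Big(\rho N\kappa\Big(\sqrt\kappa+\frac{G_*d_0}\varepsilon\Big)\Big)$$

*expected operations, with one evaluation of $\varphi$ per run. For problem (2) with $f^*=\mathcal O(\varepsilon)$, the last bound is $\widetilde{\mathcal O}(\rho N\kappa^{3/2})$.*

*Proof.* The first run with $R\ge d_0$ has $R\le2d_0$ and attains the stated accuracy. Up to that run, $d\le2d_0$, so the bounds of Theorem 4.3 sum geometrically. For problem (2) we have $G_*\le\sqrt{2Lf^*}$, which gives the last claim. □

## 5 An instance of the RPFA method for linear semidefinite programs

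In this section we consider, for $C\ne0$, the problem

$$p^*:=\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\}.\tag{14}$$

We need neither strict feasibility nor a bound on a dual solution.

**Theorem 5.1.** *Suppose that (14) has a solution of Frobenius norm at most a given number $R$, and let $\delta,\eta\in(0,1/2)$. In $\widetilde{\mathcal O}(\rho N\delta^{-3}\log(1/\eta))$ operations one can compute, with probability at least $1-\eta$, a factored matrix $\widehat X\succeq0$ of rank $\mathcal O(\rho/\delta^2)$ such that*

$$\|\mathcal A\widehat X-b\|\le\delta\sqrt L\,R,\qquad\langle C,\widehat X\rangle\le p^*+\delta\|C\|_FR .$$

*Proof.* After scaling, which does not change $\rho$, assume $L=R=\|C\|_F=1$. Then $p^*\in[-1,1]$. For a level $\ell$, define

$$f_\ell(X)=\tfrac12\|\mathcal AX-b\|^2+\tfrac12\max\{\langle C,X\rangle-\ell,0\}^2 .$$

This is an instance of (1) with measurement matrices $A_1,\dots,A_m,C$ and no linear term. It satisfies (3) with constants $2$ and $\sigma^2+1$, so its parameter is at most $2\rho$.

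If $\ell\ge p^*$, then $f_\ell$ has a minimizer of norm at most one, at which its value and gradient vanish. Run the RPFA method with $R=1$ and $\varepsilon=\delta^2/32$, and abort it after four times the expected cost that Theorem 4.3(c) guarantees in this case. If $\ell\ge p^*$, Markov's inequality shows that the run returns a matrix with $f_\ell\le\delta^2/8$ with probability at least $1/2$.

Call $\ell$ *accepted* if one of $\mathcal O(\log(1/(\delta\eta)))$ independent runs returns such a matrix. Test $\ell=1$ and then bisect $[-1,1]$, moving the upper endpoint to an accepted midpoint and the lower endpoint to a rejected one. Stop when the interval has length at most $\delta/2$.

With probability at least $1-\eta$, every tested level $\ell\ge p^*$ is accepted. The final upper endpoint $\ell$ is then accepted and satisfies $\ell\le p^*+\delta/2$. Its matrix satisfies $\|\mathcal A\widehat X-b\|\le\delta/2$ and $\langle C,\widehat X\rangle\le\ell+\delta/2$. □

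## 6 Lower complexity bounds

We show that two features of the method are necessary: the factor $\rho$ in the number of rank-one updates, and access to the data beyond matrix-vector products.

**Proposition 6.1.** *Let $L,\sigma,d_0>0$, and let $r\ge1$ be an integer with $2r+1\ge2\sigma^2/L$. There is an instance of (2) that satisfies (3), has $f^*=0$ and a unique solution of norm $d_0$, and for which*

$$f(X)\ge\frac{\sigma^2d_0^2}{4r+2}\qquad\text{whenever }\operatorname{rank}X\le r.$$

*Proof.* Let $n=2r$ and $c^2=2\sigma^2/(n+1)\le L$. Use the $n^2$ matrices $A_{ij}=c(e_ie_j^T+e_je_i^T)/2$. Then $\|\mathcal AX\|^2=c^2\|X\|_F^2$ and $\sum_{i,j}A_{ij}^2=\frac12c^2(n+1)I=\sigma^2I$. Let $b=\mathcal AX^*$ with $X^*=d_0I/\sqrt n$. A matrix $X$ of rank at most $r$ has a kernel of dimension at least $n/2$, so $\|X-X^*\|_F^2\ge d_0^2/2$. Hence $f(X)\ge c^2d_0^2/4$. □

Suppose that $\sigma^2\ge L$ and $\varepsilon\le Ld_0^2/20$, and take the largest $r$ with $4r+2<\sigma^2d_0^2/\varepsilon$. The proposition shows that every $\varepsilon$-solution has rank $\Omega(\rho Ld_0^2/\varepsilon)$, which matches Theorem 4.3(b). In particular, a bound of $\mathcal O(Ld_0^2/\varepsilon)$ rank-one updates from the origin cannot hold for all instances of (2).

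The second bound concerns methods that reach the data only through matrix-vector products. These include CondG methods with a Lanczos oracle, sketched matrix exponential methods, and gradient methods on a low-rank factor. The proof is in Appendix B.

**Theorem 6.2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $n\ge5^6$ there is a distribution of instances of (2) with*

$$m=2,\qquad L=\sigma^2=2,\qquad d_0\le1,\qquad f^*=0,$$

*in which only $A_2$ is random. Any randomized algorithm that accesses $A_2$ through fewer than $\lfloor n^{1/6}/5\rfloor$ adaptively chosen products $A_2v$ outputs a matrix $\widehat X\succeq0$ with $f(\widehat X)\le\varepsilon_0$ with probability at most $1/10$.*

The algorithm may perform unlimited computation and may output a matrix of any rank. On the same instances, the RPFA method with $R=1$ and $\varepsilon=\varepsilon_0/10$ succeeds with probability at least $9/10$. Its expected cost is $\widetilde{\mathcal O}(N)$, which is the cost of polylogarithmically many products.

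## Appendix

## A Proof of Lemma 3.2

We use accelerated coordinate descent with the sampling probabilities of [1, 23] and the implicit updates of [19]. The proof is included because we need to account for the unequal costs of the coordinates.

Let $E=(D^2+tI)^{1/2}$, $B=WE^{-1}$, $H=I+B^TB$ and $h=E^{-1}g$. For any vector $u$,

$$(M+tI)E^{-1}u-g=E(Hu-h).\tag{15}$$

The function $q(u)=\frac12u^THu-\langle h,u\rangle$ is $1$-strongly convex. Let $u^*$ be its minimizer, and set

$$L_j=4+\|Be_j\|^2\ge H_{jj},\qquad\gamma=\Big(\sum_j\sqrt{L_j}\Big)^{-1}\le\frac12,\qquad p_j=\gamma\sqrt{L_j}.$$

Starting from $u=v=0$, each iteration draws $j$ with probability $p_j$ and computes

$$y=\frac{u+\gamma v}{1+\gamma},\qquad w=\frac{v+\gamma u}{1+\gamma},\qquad u^+=y-\frac{\nabla_jq(y)}{L_j}e_j,\qquad v^+=w-\frac{\gamma\nabla_jq(y)}{p_j}e_j .$$

*Convergence.* Let $\Phi=q(u)-q(u^*)+\frac12\|v-u^*\|^2$. We have

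$$\mathbb Eq(u^+)\le q(y)-\sum_j\frac{p_j\nabla_jq(y)^2}{2L_j},$$

$$\tfrac12\mathbb E\|v^+-u^*\|^2=\tfrac12\|w-u^*\|^2+\gamma\langle\nabla q(y),u^*-w\rangle+\sum_j\frac{\gamma^2\nabla_jq(y)^2}{2p_j}.$$

The two sums cancel because $p_j^2=\gamma^2L_j$. Moreover, $w=(1-\gamma)v+\gamma y$ and $\gamma(u^*-w)=\gamma(u^*-y)+(1-\gamma)(u-y)$. Hence

$$\begin{aligned}\mathbb E\Phi^+\le{}&\gamma\big[q(y)+\langle\nabla q(y),u^*-y\rangle+\tfrac12\|y-u^*\|^2\big]-q(u^*)\\&+(1-\gamma)\big[q(y)+\langle\nabla q(y),u-y\rangle+\tfrac12\|v-u^*\|^2\big]\ \le\ (1-\gamma)\Phi,\end{aligned}$$

where the last step uses strong convexity. Initially $\Phi\le\|h\|^2$.

We also have $\|Hu-h\|^2\le2\|H\|_{\rm op}\Phi$, $\|H\|_{\rm op}\le\chi$ and $\|E\|_{\rm op}^2\|E^{-1}\|_{\rm op}^2\le\nu\le\chi$. After $k$ iterations, the expected squared norm of (15) is therefore at most $2\chi^2(1-\gamma)^k\|g\|^2$. For $k=\lceil\gamma^{-1}\log(4\chi^2/\theta^2)\rceil$, the vector $x=E^{-1}u$ meets the required tolerance with probability at least $1/2$. We check its residual in $\mathcal O(\nu)$ operations and restart upon failure.

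*Cost.* Passing from $(u,v)$ to $(y,w)$ preserves the sum of the two vectors and multiplies their difference by $(1-\gamma)/(1+\gamma)$. We store the sum explicitly and the difference as a scalar times a vector, together with the images of both stored vectors under $B$. Then

$$\nabla_jq(y)=y_j+\langle Be_j,By\rangle-h_j$$

and all updates take $\mathcal O(\nu_j)$ operations. An index is drawn in constant time by the alias method. The expected cost of a run is thus $\mathcal O(\log(2\chi/\theta))\sum_j\nu_j\sqrt{L_j}$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_j\nu_j\sqrt{L_j}\le2\nu+\sum_j\frac{\nu_j\|We_j\|}{D_{jj}}=2\nu+\frac{\sqrt\nu}R\sum_j\sqrt{\nu_j}\,\|We_j\|\le2\nu+\frac{\nu\|W\|_F}R\le2\nu\omega .$$

Restarting at most doubles the expected cost. □

## B Proof of Theorem 6.2

The proof follows the reduction of adaptive algorithms to block Krylov methods in [8]; see also [3]. Related bounds for testing semidefiniteness appear in [21]. Our instance must in addition have a small Frobenius norm and a kernel of dimension proportional to $n$.

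Let $T=\lfloor n^{1/6}/5\rfloor$ and $\mathcal S=\{2,3\}\cup\{1^2,2^2,\dots,T^2\}$. Let $\Lambda$ be the diagonal $n\times n$ matrix in which each $s\in\mathcal S$ has multiplicity

$$n_s=\Big\lceil\frac n{10s^3}\Big\rceil+200T$$

and the remaining $n_0$ entries are zero. Since $\sum_{s\in\mathcal S}1/s\le5/2$,

$$\sum_{s\in\mathcal S}n_s\le\sum_{s\in\mathcal S}n_ss^2\le\frac n4+201T(13+T^5)\le\frac n2 .$$

Thus $\Lambda$ is well defined, $\|\Lambda\|_F^2\le n/2$ and $n_0\ge n/2$.

Let $O$ be a uniformly distributed orthogonal matrix, let $B=O^T\Lambda O$, and set

$$A_1=\frac I{\sqrt n},\qquad A_2=\frac B{\sqrt n},\qquad b=\Big(\frac12,0\Big).$$

Both matrices have Frobenius norm at most one, so (3) holds with $L=\sigma^2=2$. If $\Pi$ is the orthogonal projector onto the kernel of $B$, then $X=\sqrt n\,\Pi/(2n_0)$ satisfies $\mathcal AX=b$ and $\|X\|_F\le1$.

For independent standard Gaussian vectors $g_1,\dots,g_T$, define

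$$\mathcal K=\operatorname{span}\{\Lambda^ig_j:\ 0\le i<T,\ 1\le j\le T\}.$$

**Lemma B.1.** *Suppose that an algorithm chooses $v_1,\dots,v_T$, each $v_t$ as a function of $Bv_1,\dots,Bv_{t-1}$ and of independent randomness. Then $O$ and $g_1,\dots,g_T$ can be coupled so that $Ov_T\in\mathcal K$.*

*Proof.* Fix the randomness of the algorithm and reveal $O$ gradually. Before step $t$, it has been revealed on the span $\mathcal V$ of the earlier queries and answers. Conditionally on this information, its restriction to $\mathcal V^\perp$ is a uniformly distributed isometry onto $(O\mathcal V)^\perp$.

Draw a fresh Gaussian vector $g_t$. The component of $v_t$ in $\mathcal V^\perp$, if nonzero, is mapped to a uniformly distributed direction of $(O\mathcal V)^\perp$, which we generate by projecting $g_t$ onto that space. Thus $Ov_t\in O\mathcal V+\operatorname{span}\{g_t\}$.

To answer the query, we reveal $O^T$ at the vector $\Lambda Ov_t$, which is now determined. Both revelations preserve conditional uniformity on the remaining orthogonal complement, and they enlarge $O\mathcal V$ by $Ov_t$ and $\Lambda Ov_t$. By induction, $Ov_t\in\operatorname{span}\{\Lambda^ig_j:i<t,\ j\le t\}$. □

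**Lemma B.2.** *There is an absolute constant $c_0>0$ such that, with probability at least $0.98$, every $x\in\mathcal K$ satisfies $x^T\Lambda x\ge c_0\|x\|^2$.*

*Proof.* For $s\in\mathcal S\cup\{0\}$, let $G_s$ be the $n_s\times T$ block of $[g_1,\dots,g_T]$ corresponding to the eigenvalue $s$. For $a>0$, its singular values lie within $\sqrt T+a$ of $\sqrt{n_s}$, except with probability $2e^{-a^2/2}$ [9, Theorem II.13]. Take $a=\sqrt{n_s}/4$ and use $n_s\ge200T$. With probability at least $1-2(T+3)e^{-6T}\ge0.98$, we have

$$\tfrac14n_s\|y\|^2\le\|G_sy\|^2\le\tfrac94n_s\|y\|^2\qquad\forall y\in\mathbb R^T,\ s\in\mathcal S\cup\{0\}.\tag{16}$$

Every $x\in\mathcal K$ has blocks $G_sp(s)$, where $p$ is an $\mathbb R^T$-valued polynomial of degree less than $T$. By Lagrange interpolation,

$$p(0)=\sum_{s\in\mathcal S}\ell_s\,p(s),\qquad\ell_s=\prod_{s'\in\mathcal S\setminus\{s\}}\frac{s'}{s'-s}.$$

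We claim that $|\ell_s|\le c_1/s^2$ for an absolute constant $c_1$. For $s=j^2$,

$$\prod_{k\le T,\ k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2(T!)^2}{(T-j)!\,(T+j)!}\le2,$$

and the nodes $2$ and $3$ contribute the factor $6/|(s-2)(s-3)|\le48/s^2$. For $s\in\{2,3\}$, we have $|\ell_s|\le3\prod_{k\ge2}(1-3/k^2)^{-1}<\infty$. This proves the claim.

By the Cauchy–Schwarz inequality, $\sum_{s\in\mathcal S}s^{-2}\le2$ and $n\le10n_ss^3$,

$$n\|p(0)\|^2\le2c_1^2\,n\sum_{s\in\mathcal S}\frac{\|p(s)\|^2}{s^2}\le20c_1^2\sum_{s\in\mathcal S}n_ss\|p(s)\|^2 .$$

Together with (16) and $s\ge1$ on $\mathcal S$, this gives

$$\|x\|^2\le\tfrac94(20c_1^2+1)\sum_{s\in\mathcal S}n_ss\|p(s)\|^2\le9(20c_1^2+1)\,x^T\Lambda x.\qquad\square$$

**Proof of Theorem 6.2.** Choose $\varepsilon_0$ so that $\sqrt{2\varepsilon_0}<\min\{1/4,c_0/8\}$. If $f(\widehat X)\le\varepsilon_0$, then

$$\operatorname{tr}\widehat X\ge\frac{\sqrt n}4,\qquad\langle B,\widehat X\rangle\le\sqrt{2\varepsilon_0n},$$

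and hence $\langle B,\widehat X\rangle/\operatorname{tr}\widehat X<c_0/2$.

We may assume that the algorithm makes exactly $T-1$ queries. Extend it by drawing $v_T$ from an orthonormal eigenbasis of $\widehat X$, with probabilities proportional to the eigenvalues; if $\widehat X=0$, take any unit vector. Conditionally on $f(\widehat X)\le\varepsilon_0$, Markov's inequality gives $v_T^TBv_T<c_0$ with probability at least $1/2$. By Lemmas B.1 and B.2, the event $v_T^TBv_T<c_0$ has probability at most $0.02$. The algorithm therefore succeeds with probability at most $0.04$. □
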